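\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mse}{\operatorname{MSE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title[Minimax Estimation of Noise Variance]{Minimax Estimation of Noise Variance for Matrices of Arbitrary Rank, with an Application to USVT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $m\times n$ matrix $M$ of arbitrary rank is observed in independent noise with unknown variance $\sigma^2$, unknown distribution and bounded fourth moment. We construct one estimator of $\sigma$ that satisfies an oracle inequality for every $M$, and use it to determine the minimax rate over every nuclear norm ball and every Schatten-$q$ ball, $0<q\le2$, for all $m$ and $n$. For a range of large nuclear norm balls we also find the exact asymptotic constant. With this estimator, Universal Singular Value Thresholding (USVT) is consistent whenever $\|M\|_*=o(\sigma m\sqrt n)$. These results improve both main bounds of Azadkia \cite{Az}.
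\end{abstract}
\maketitle

\section{Introduction}
Suppose that an unknown $m\times n$ matrix $M$, with $m\le n$, is observed through $X=M+\sigma A$. Here $A$ has independent standardized entries and $\sigma>0$ is unknown. We want to estimate $\sigma$, and then to estimate $M$ with small mean squared error
\[
\mse(\hat M):=\frac1{mn}\ee\|\hat M-M\|_F^2 .
\]

For signals of bounded rank, estimators of $\sigma$ were given by Kritchman and Nadler \cite{KN}, Shabalin and Nobel \cite{SN}, and Gavish and Donoho \cite{GD}. Parametric rates are known in the related spiked covariance model \cite{CW,PLY}. Low-rank matrices can also be estimated without knowing $\sigma$, see for example \cite{GK}.

Chatterjee's USVT algorithm \cite{Ch} needs no rank assumption, and its error is controlled by the nuclear norm $\|M\|_*$. He left open the case of unbounded noise with unknown variance. Azadkia \cite{Az} treated it with the median singular value estimator $\hat\sigma_{\rm med}$ of \cite{GD}. For i.i.d.\ sub-Gaussian noise and $m/n\to\gamma\in(0,1)$, her bounds at $\sigma=1$ are, up to constants,
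\begin{align}
\ee(\hat\sigma_{\rm med}-\sigma)^2&\lesssim \frac{\|M\|_*^2}{n^2}+\frac1{n^{1-\epsilon}},\label{az1}\\
\mse(\hat M)&\lesssim\frac{\|M\|_*}{n^{3/2}}+\Big(1+\frac{\|M\|_*^2}{n^2}\Big)\Big(\frac{\|M\|_*}{n}+\frac1{n^{(1-\epsilon)/2}}\Big).\label{az2}
\end{align}
Both tend to zero only if $\|M\|_*=o(n)$.

Later, Lolas and Ying \cite{LY} considered symmetric signals of full rank. They observed that $\sigma$ cannot be identified if the signal contains a noise-like component, and proposed to take the largest noise level that fits the observed spectrum; see also \cite{Yi}. Their guarantee is asymptotic and has no rate. For known $\sigma$, Th\'epaut and Verzelen \cite{TV} showed that polynomial approximation gains logarithmic factors in estimating Schatten norms. In the sparse vector model there are logarithmic gains in estimating $\sigma$, but they rely on knowing that the noise is Gaussian \cite{CCNT,KG}.

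In this paper we show that the minimax value of $\ee(\tilde\sigma/\sigma-1)^2$ over $\|M\|_*\le\sigma R$ has order $\min(1,\rho^2)$, where
\begin{equation}\label{rate}
\rho=\frac1{\sqrt{mn}}+\frac{R}{(mn)^{3/4}\log\big(e+R/(mn)^{1/4}\big)}+\frac{R^2}{m^2n}.
\end{equation}
This holds for all $m\le n$ and $R\ge0$. To our knowledge the rate was not known even for Gaussian noise. Our estimator has risk $O(\rho^2)$ without knowing $R$ or the noise distribution, and it needs only four moments. So, in contrast with the vector model, ignorance of the noise distribution costs nothing.

Several ingredients come from earlier work. Taking the largest variance compatible with the data is the idea of \cite{LY}, and of Lindsay \cite{Li} for normal mixtures. Fitting a spectral measure to a fixed point equation is due to El Karoui \cite{EK}. Our resolvent bounds use standard tools (see \cite{HKNS}, and \cite{Sh} for the variance argument); we need them uniformly in $M$ and $m/n$. Our lower bound combines moment matching \cite{LNS,CL} with an exchange of Gaussian variance for Poisson jumps, which Jacod and Reiss \cite{JR} used for volatility estimation.

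Section~\ref{main} states the results and Section~\ref{example} works out the square case. Section~\ref{proofs} proves the theorems and then the lemmas.

\section{Set up and Main Results}\label{main}
Throughout, $1\le m\le n$, the matrix $M$ is deterministic, and $X=M+\sigma A$. The entries of $A$ are real and independent, not necessarily identically distributed, and for some $\kappa\ge3$
\begin{equation}\label{noise}
\ee A_{ij}=0,\qquad \ee A_{ij}^2=1,\qquad \ee A_{ij}^4\le\kappa .
\end{equation}

\subsection{Definitions and Notation}
Put $N=\sqrt{mn}$ and $\beta=\sqrt{m/n}=m/N=N/n$. The singular values of $B$ are $\lambda_1(B)\ge\dots\ge\lambda_m(B)$, and $\|B\|=\lambda_1(B)$, $\|B\|_*=\sum_i\lambda_i(B)$. The letter $G$ denotes a matrix of independent $N(0,1)$ entries. We write $\mu_{\rm MP}^\gamma$ for the Mar\v{c}enko--Pastur law with ratio $\gamma\in(0,1]$ and mean one. It is supported in $[0,4]$.

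Let $\cM$ be the set of positive measures of mass $m$ on $[0,\infty)$, and let $g_\nu(z)=\int(z-x)^{-1}d\nu(x)$. For an $m\times n$ matrix $B$, let $\nu_B=\sum_i\delta_{\lambda_i(B)^2}\in\cM$ and $g_B=g_{\nu_B}$. For $\tau\ge0$ define
\[
w_\tau(z,g)=(1-\tau g)^2z-\tau(n-m)(1-\tau g),\qquad
\cE_{\tau,\nu}(z,g)=\frac{g}{1-\tau g}-g_\nu\big(w_\tau(z,g)\big).
\]
In this notation, the Gaussian case of \cite[Theorem 1.1]{DS} reads as follows.

\smallskip
\noindent\textbf{Dozier--Silverstein Law.} Fix $m,n$, $\nu\in\cM$ and $\tau>0$. Let $B_k$ be deterministic $km\times kn$ matrices such that the empirical eigenvalue distribution of $B_kB_k^T/k$ converges weakly to $\nu/m$. Let $Y_k=B_k+\sqrt\tau G_k$. Then almost surely the empirical eigenvalue distribution of $Y_kY_k^T/k$ converges weakly to $\nu^\tau/m$, where $\nu^\tau\in\cM$ is deterministic and
\begin{equation}\label{DS}
\cE_{\tau,\nu}\big(z,g_{\nu^\tau}(z)\big)=0\qquad(\im z>0).
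\end{equation}

\subsection{Estimation of $\sigma$}
Let $a=2^{12}$ and let $L$ be the absolute constant of Lemma~\ref{stab}. The estimator is defined in three steps.
\begin{enumerate}
\item Compute the pilot $v=\lambda_{\lceil m/2\rceil}(X)^2/n$. If $v=0$, set $\hat\sigma=0$. Otherwise put $r=LNv$ and
\[
I=\{\tau\ge0:|\tau-v|\le a\beta v\},\qquad U=\{z\in\mathbb C:|z-nv-ir|\le r/2\}.
\]
\item For $\tau\in I$, measure the lack of fit by
\[
D(\tau)=Nv\inf_{\nu\in\cM}\ \sup_{z\in U}\big|\cE_{\tau,\nu}(z,g_X(z))\big| .
\]
\item Let $\hat\sigma^2$ be the largest maximizer of $N\tau/v-D(\tau)^2$ over $I$.
\end{enumerate}
The minimization in step 2 is convex. By Lemma~\ref{stab}, $g_\nu$ is evaluated only at points with imaginary part at least $r/4$. Hence $D$ is jointly continuous in $(X,\tau)$, and $\hat\sigma$ is well defined and measurable.

\begin{theorem}\label{oracle}
There is an absolute constant $c_*\in(0,1/4]$ such that for all $M$, all $\sigma>0$ and all $K\ge1$,
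\[
\sqrt{\ee(\hat\sigma^2-\sigma^2)^2}\le C_\kappa\bigg[\frac{\sigma^2e^K}{N}+\frac1{mn}\sum_{i=1}^m\min\Big(\lambda_i(M)^2,\frac{\sigma^2N}{K^2}\Big)+\frac{\lambda_{\lceil c_*m\rceil}(M)^2}{n}\bigg],
\]
where $C_\kappa$ depends only on $\kappa$. In particular,
\begin{equation}\label{simple}
\ee(\hat\sigma-\sigma)^2\le C_\kappa\Big(\frac{\|M\|_*^2}{m^2n}+\frac{\sigma^2}{mn}\Big).
\end{equation}
\end{theorem}

When $m\asymp n$, even \eqref{simple} improves the two terms of \eqref{az1} by factors $n$ and $n^{1+\epsilon}$. The full inequality is optimal on every Schatten ball. For $0<q\le2$ and $s\ge0$ let
\[
\Theta_q(s)=\Big\{(M,\sigma):\sum_i\lambda_i(M)^q\le s(\sigma\sqrt N)^q\Big\},\qquad
\mathcal R_q(s)=\inf_{\tilde\sigma}\sup\ee\Big(\frac{\tilde\sigma}\sigma-1\Big)^2 .
\]
The infimum is over all estimators. The supremum is over $\Theta_q(s)$ and all noise laws satisfying \eqref{noise}.

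\begin{theorem}\label{minimax}
Let
\[
\rho_q(s)=\frac1N\bigg[1+\frac{s}{\log^{2-q}(e+s)}+m\Big(\frac sm\Big)^{2/q}\bigg].
\]
Then $\ee(\hat\sigma/\sigma-1)^2\le C_{q,\kappa}\,\rho_q(s)^2$ on $\Theta_q(s)$, and
\[
c_q\min\{1,\rho_q(s)^2\}\le\mathcal R_q(s)\le C_{q,\kappa}\min\{1,\rho_q(s)^2\}.
\]
The lower bound holds even if the noise is known to be Gaussian.
\end{theorem}

Taking $q=1$ and $s=R/\sqrt N$ gives \eqref{rate}. Its last term dominates when $s\gg m/\log m$. In that range the error comes from full-rank signals that look like noise, and we can compute it exactly.

\begin{theorem}\label{exact}
Fix $\kappa$. Let $m\to\infty$, with $n\ge m$ arbitrary, $s\le m/4$ and $(s\log m)/m\to\infty$. Put
\[
c_{\rm MP}=\int\sqrt x\,d\mu^{m/n}_{\rm MP}(x),\qquad d=\frac{s^2N}{c_{\rm MP}^2m^2n}.
\]
Then
\[
\mathcal R_1(s)=(1+o(1))\bigg(\frac{\sqrt{1+d}-1}{\sqrt{1+d}+1}\bigg)^2,
\]
and $2\hat\sigma/(1+\sqrt{1+d})$ attains this risk. The asymptotic value is the same if the noise is known to be Gaussian.
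\end{theorem}

\subsection{Modified USVT estimator of $M$}
Fix $\eta\in(0,1]$. As in \cite{Ch,Az}, let $\hat M$ be the sum of those terms in the singular value decomposition of $X$ for which $\lambda_i(X)\ge(2+\eta)\hat\sigma\sqrt n$, now with our $\hat\sigma$.

\begin{theorem}\label{usvt}
Fix $\epsilon\in(0,1)$ and let $t_n=\max_{i,j}\ee\big[A_{ij}^2;\,|A_{ij}|>n^{(1-\epsilon)/2}/2\big]$. For all $M$ and $\sigma$,
\[
\mse(\hat M)\le C_{\kappa,\eta,\epsilon}\bigg[\frac{\sigma\|M\|_*}{m\sqrt n}+\frac{\|M\|_*^2}{m^2n}+\sigma^2\Big(\frac1{mn}+t_n\Big)\bigg].
\]
\end{theorem}

We always have $t_n\le4\kappa n^{-1+\epsilon}$, and $t_n=O(n^{-2})$ for sub-Gaussian noise. For $\|M\|_*\le\sigma m\sqrt n$ the second term is at most the first, which is Chatterjee's rate for known variance.

No estimator satisfies this bound without the second term. Indeed, for Gaussian noise and large $n$ the bound gives $\mse\le1/4$ at $(M,\sigma)=(0,1)$. If $\sigma$ is small and $M=\sqrt{1-\sigma^2}\,G$, then $X$ has the same law as at $(0,1)$. The average MSE is therefore at least $(\sqrt{1-\sigma^2}-1/2)^2$, whereas the first and third terms vanish as $\sigma\to0$.

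\section{Example}\label{example}
Let $m=n$, $\sigma=1$ and $\|M\|_*\le n^\alpha$. The table compares the order of the right side of \eqref{az1} with the bound for $\hat\sigma$, which is the minimax rate.
\[
\begin{array}{c|c|c}
 &\text{bound \eqref{az1}}&\text{Theorem \ref{minimax}}\\ \hline
\alpha\le1/2&n^{-1+\epsilon}&n^{-2}\\
1/2<\alpha<1&n^{2\alpha-2}&n^{2\alpha-3}/\log^2n\\
1\le\alpha<3/2&\text{does not tend to }0&n^{2\alpha-3}/\log^2n
\end{array}
\]
For $\|M\|_*\le t\sigma n^{3/2}$ with $1/\log n\ll t\le1/4$, Theorem~\ref{exact} applies with $d=(3\pi t/8)^2$. These comparisons are theoretical. The constants $a$ and $L$ are large, and we make no claim about performance at moderate dimensions.

\section{Proofs}\label{proofs}
Positive constants $c,C$ may change from line to line. They are absolute unless a subscript or the text says otherwise. Our estimators are scale equivariant, so we take $\sigma=1$ in all upper bounds and lemmas. We put
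\[
\ell=\lambda_{\lceil m/4\rceil}(M),\qquad m_0=2^{12}\kappa,\qquad S(K)=\sum_i\min\big(\lambda_i(M)^2/N,\,K^{-2}\big).
\]

\subsection{Proof of Theorem~\ref{oracle}}
\emph{Step 1: the pilot.} Since $\hat\sigma^2\in I$,
\begin{equation}\label{crude}
|\hat\sigma^2-1|\le(1+a)|v-1|+a\beta .
\end{equation}
Lemma~\ref{pilot}(i) gives $\|\hat\sigma^2-1\|_{L^2}\le C_\kappa(\beta+\ell^2/n)$. If $m<m_0$, then $\beta\le m_0/N$. If $\ell^2>N$, then $\beta\le\ell^2/n$. In both cases the oracle inequality follows, because $\ell\le\lambda_{\lceil c_*m\rceil}(M)$.

Assume from now on that $m\ge m_0$ and $\ell^2\le N$. Let
\[
\cG=\{v\ge2^{-8},\ |v-1|\le13\beta\}.
\]
By Lemma~\ref{pilot} and \eqref{crude},
\begin{equation}\label{bad}
\pp(\cG^c)\le2e^{-m/128},\qquad \|\hat\sigma^2-1\|_{L^4}\le C_\kappa\beta .
\end{equation}
Thus $\ee[(\hat\sigma^2-1)^2;\cG^c]\le C_\kappa\beta^2e^{-m/256}\le C_\kappa/N^2$. We now work on $\cG$, where $1\in I$ and $cN\le r\le CN$.

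\emph{Step 2: the fit at the truth.} Let $Z=Nv\sup_{z\in U}|\cE_{1,\nu_M}(z,g_X(z))|$, so that $D(1)\le Z$. Let $u(z)=\ee g_{M+G}(z)$. On $U$ both $|g_X|$ and $|u|$ are at most $2m/r$, so Lemma~\ref{stab} gives
\[
|\cE_{1,\nu_M}(z,g_X)|\le2|g_X-u|+2\big|u-(1-u)g_M(w_1(z,u))\big| .
\]
On $\cG$, the set $(U-n)/N$ lies in a fixed compact subset of the open upper half-plane. By Lemma~\ref{resolvent},
\begin{equation}\label{Z}
\ee[Z^4;\cG]\le C_\kappa .
\end{equation}
Write $\delta=\hat\sigma^2-1$ and $\Delta=N\delta/v$. The length of $I$ gives $|\Delta|\le2am$. Comparing the objective at $\hat\sigma^2$ and at $1$ gives
\begin{equation}\label{basic}
0\le D(\hat\sigma^2)^2\le Z^2+\Delta .
\end{equation}
In particular $\Delta\ge-Z^2$. It remains to bound $\Delta$ when $\delta>0$.

\emph{Step 3: removing the true noise.} Choose $\nu\in\cM$ attaining $D(\hat\sigma^2)$ to within $1$. We claim that
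\begin{equation}\label{key}
r\,|g_{\nu^\delta}(z_1)-g_M(z_1)|\le C(1+Z+\sqrt\Delta)\qquad\text{whenever }|z_1-ir|=r/4 .
\end{equation}
Since $n|v-1|\le ar/L\le r/32$, Lemma~\ref{stab} gives $|w_1(z,g_X(z))-(z-nv)|\le r/16$ on $U$. By Rouch\'e's theorem, each such $z_1$ equals $w_1(z,g)$ for some $z\in U$, where $g=g_X(z)$. Put $g_1=g/(1-g)$, so that $|g_1|\le4m/r$. Direct substitution gives
\[
\frac{g_1}{1-\delta g_1}=\frac{g}{1-(1+\delta)g},\qquad w_\delta(z_1,g_1)=w_{1+\delta}(z,g).
\]
Hence
\[
|\cE_{\delta,\nu}(z_1,g_1)|=|\cE_{\hat\sigma^2,\nu}(z,g)|\le\frac{D(\hat\sigma^2)+1}{Nv}.
\]
By \eqref{DS} and Lemma~\ref{stab}, $|g_1-g_{\nu^\delta}(z_1)|$ is at most twice this quantity. Also $|g_1-g_M(z_1)|=|\cE_{1,\nu_M}(z,g)|\le Z/(Nv)$. Together with \eqref{basic}, this proves \eqref{key}.

\emph{Step 4: conclusion.} By Lemma~\ref{spread}(i), $\nu^\delta$ has mass at least $m/2$ on the set where $x/r\ge\delta n/(2^8r)=\Delta/(2^8Lm)$. So \eqref{key} and Lemma~\ref{approx}(i) give, for every integer $J\ge1$,
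\[
\min(\Delta,m/J^2)\le CS(J)+C^J(1+Z+\sqrt\Delta).
\]
Given an integer $J_0\ge1$, take $J=\min(J_0,\lfloor\sqrt{2am/\Delta}\rfloor)\ge1$. Then $m/J^2\ge\Delta/(2a)$, so for an absolute $C_1\ge2$,
\[
\Delta\le C_1S(J)+C_1^{J_0}(1+Z+\sqrt\Delta).
\]
Set $c_*=1/(2C_1)$ and $\lambda_*=\lambda_{\lceil c_*m\rceil}(M)$. If $J<J_0$, then $J^{-2}\le\Delta/m$, and splitting the sum at $\lceil c_*m\rceil$ gives $S(J)\le c_*\Delta+m\lambda_*^2/N$. Whether or not $J=J_0$, we can absorb the terms in $\Delta$ and $\sqrt\Delta$ to get
\[
\Delta\le C\big(S(J_0)+m\lambda_*^2/N\big)+C_2^{J_0}(1+Z)
\]
with an absolute $C_2\ge e$. Choose $J_0=\lceil K/\log C_2\rceil$. Then $C_2^{J_0}\le C_2e^K$ and $S(J_0)\le CS(K)$. For either sign of $\delta$ we have, on $\cG$,
\[
N|\hat\sigma^2-1|\le C\big[e^K(1+Z^2)+S(K)+m\lambda_*^2/N\big].
\]
The oracle inequality follows from \eqref{Z}.

For \eqref{simple}, take $K=1$ and put $y=\|M\|_*/(m\sqrt n)$. We have $S(1)/N\le\|M\|_*/N^{3/2}\le y$ and $\lambda_*\le\|M\|_*/(c_*m)$. Therefore $\|\hat\sigma^2-1\|_{L^2}\le C_\kappa(N^{-1}+y+y^2)$. If $y\le1$, use $|\hat\sigma-1|\le|\hat\sigma^2-1|$. If $y>1$, use $(\hat\sigma-1)^2\le|\hat\sigma^2-1|$. \qed

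\subsection{Proof of Theorem~\ref{minimax}}
On $\Theta_q(s)$ we have $S(K)\le sK^{q-2}$ and $\lambda_*^2\le N(s/(c_*m))^{2/q}$. Theorem~\ref{oracle} with $K=\max\{1,\frac12\log(e+s)\}$ gives the bound for $\hat\sigma$. The estimator $0$ has risk $1$, so the upper bound on $\mathcal R_q(s)$ follows.

For the lower bound, call $\delta\in(0,1]$ \emph{hidden} if there are random matrices $M_0,M_1$, independent of $G$, such that
\begin{equation}\label{hidden}
\ee\sum_i\lambda_i(M_j)^q\le\frac{sN^{q/2}}8\quad(j=0,1),\qquad
d_{\rm TV}\big(M_0+G,\ M_1+\sqrt{1+\delta}\,G\big)\le\frac14 .
\end{equation}
The two error probabilities of any test between these laws sum to at least $3/4$. Each prior leaves $\Theta_q(s)$ with probability at most $1/8$. So any estimator has error at least $(\sqrt{1+\delta}-1)/2$ with probability at least $1/4$ at some point of $\Theta_q(s)$, and $\mathcal R_q(s)\ge c\delta^2$. It suffices to find a hidden $\delta$ of the order of each nonzero term of $\rho_q(s)$, truncated at $1$.

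\emph{First term.} Take $M_0=M_1=0$ and $\delta=1/(4N)$. The Kullback--Leibler divergence is $\frac{mn}2(\delta-\log(1+\delta))\le1/64$, and Pinsker's inequality applies.

\emph{Third term.} Take $M_0=\sqrt\delta\,G'$, with $G'$ an independent copy of $G$, and $M_1=0$. The two laws coincide. By Jensen's inequality $\ee\sum_i\lambda_i(M_0)^q\le m(\delta n)^{q/2}$. Hence $\delta=\min\{1,\beta(s/(8m))^{2/q}\}$ is hidden.

\emph{Second term.} Let $J=\lceil2\log(e+s)\rceil$, and let $\Pi=\Pi_0-\Pi_1$ be the Jordan decomposition of the signed measure in Lemma~\ref{moments}. Put
\[
h=\min\Big\{4N,\frac{s}{128J^{2-q}}\Big\},\qquad\delta=\frac h{4N},\qquad \Xi=\frac{\mathbf u\mathbf v^T}{2\sqrt N},
\]
where $\mathbf u\in\{\pm1\}^m$ and $\mathbf v\in\{\pm1\}^n$ are independent and uniform. Define $M_j=\sum_l\sqrt{x_l}\,\Xi_l$, where $(x_l)$ is a Poisson process with intensity $h\Pi_j$ and the $\Xi_l$ are independent copies of $\Xi$.

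Averaging $M_jM_j^T$ over the $\mathbf v_l$ gives a sum of positive semidefinite matrices of rank at most one, with traces $x_lN/4$. On positive semidefinite matrices, $B\mapsto\tr B^{q/2}$ is concave and subadditive (Rotfel'd's inequality, see \cite{Bh}). Since $x^{q/2}\le J^{2-q}(x+J^{-2})$,
\[
\ee\sum_i\lambda_i(M_j)^q\le N^{q/2}h\int x^{q/2}d\Pi_j\le16N^{q/2}hJ^{2-q}\le sN^{q/2}/8 .
\]

It remains to bound the total variation distance. Let $\varphi$ be the density of $G$, and let $p_0,p_1$ be the densities of the two laws in \eqref{hidden}. The matrices $M_0$ and $M_1+\sqrt\delta G'$ are infinitely divisible; call their characteristic exponents $\Psi_0$ and $\Psi_1$. For $t\in[0,1]$ let $\chi_t$ be the probability law with characteristic function $e^{t\Psi_0+(1-t)\Psi_1}$. The function
\[
\psi(y)=h\int\big[\ee\varphi(y-\sqrt x\,\Xi)-\varphi(y)\big]d\Pi(x)-\frac\delta2\nabla^2\varphi(y)
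\]
has Fourier transform $(\Psi_0-\Psi_1)\hat\varphi$. Comparing Fourier transforms gives $p_0-p_1=\int_0^1\chi_t*\psi\,dt$. Therefore
\[
\|p_0-p_1\|_{L^1}\le\|\psi\|_{L^1}\le\|\psi/\varphi\|_{L^2(\varphi)} .
\]

Expand $\varphi(y-B)/\varphi(y)$ in Hermite polynomials. The components of degree $k$ for two shifts $B,B'$ have inner product $\langle B,B'\rangle^k/k!$. Since $\Xi$ is symmetric in law,
\[
\ee\varphi(y-\sqrt x\,\Xi)/\varphi(y)=\sum_{k\ge0}x^kH_k(y),
\]
where $H_0=1$ and, with primes denoting independent copies,
\[
\|H_k\|^2_{L^2(\varphi)}=\frac{\ee\langle\mathbf u,\mathbf u'\rangle^{2k}\,\ee\langle\mathbf v,\mathbf v'\rangle^{2k}}{(4N)^{2k}(2k)!}\le\frac{((2k-1)!!)^2}{16^k(2k)!}\le16^{-k}.
\]
The entries of $\Xi$ are uncorrelated with variance $1/(4N)$, so $H_1=\nabla^2\varphi/(8N\varphi)$. By Lemma~\ref{moments}, the term $k=1$ cancels the Laplacian in $\psi$, and the terms $2\le k\le J$ vanish. Thus
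\[
\|\psi/\varphi\|_{L^2(\varphi)}\le16h\sum_{k>J}4^{-k}\le6h4^{-J}\le\frac6{128}.
\]
So $\delta$ is hidden, and $\delta\ge c\min\{1,s/(N\log^{2-q}(e+s))\}$. \qed

\subsection{Proof of Theorem~\ref{exact}}
Since $1/2\le c_{\rm MP}\le1$, we have $d\le1/4$, and $d\ge\beta/\log^2m$ for large $m$. Also $\ell\le4s\sqrt N/m\le\sqrt N$, so Steps 1--3 of the proof of Theorem~\ref{oracle} apply.

Let $\cG'=\cG\cap\{Z\le m^{1/4}\}$. By \eqref{bad} and \eqref{Z}, its complement has probability at most $C_\kappa/m$ and contributes at most $C_\kappa\beta^2/\sqrt m=o(d^2)$ to $\ee(\hat\sigma^2-1)^2$. On $\cG'$, \eqref{basic} gives $\delta=\hat\sigma^2-1\ge-C\sqrt m/N=-o(d)$.

Suppose that $\delta>0$ on $\cG'$. The right side of \eqref{key} is then at most $C\sqrt m$. For $T\ge1$ define
\begin{equation}\label{FT}
F_T(x)=\frac1\pi\int_0^T\frac{x}{x+t}\,\frac{dt}{\sqrt t}=\frac2\pi\sqrt x\arctan\sqrt{T/x}\le\sqrt x .
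\end{equation}
Lemma~\ref{approx}(ii), with $J=\lfloor c\log m\rfloor$ and $c$ small, gives
\[
\int F_T(x/r)\,d\nu^\delta\le\|M\|_*/\sqrt r+C_Tm/\log m .
\]
We have $4\delta n/r\le8a/L\le1$. By Lemma~\ref{spread}(ii), the left side is therefore at least
\[
m\int F_T(\delta nx/r)\,d\mu_{\rm MP}^{m/n}(x)\ge\frac2\pi\arctan(\sqrt T)\,c_{\rm MP}\,m\sqrt{\delta n/r}.
\]
Hence $\frac2\pi\arctan(\sqrt T)\sqrt\delta\le\sqrt d\,\big(1+C_Tm/(s\log m)\big)$. Letting $m\to\infty$ and then $T\to\infty$ gives $\delta\le(1+o(1))d$, uniformly on $\cG'$ and over the class.

It follows that the distance from $\hat\sigma$ to $[1,\sqrt{1+d}]$ is $o(d)$ in $L^2$. Multiplication by $2/(1+\sqrt{1+d})$ maps this interval to the interval with center $1$ and half-length $(\sqrt{1+d}-1)/(\sqrt{1+d}+1)\asymp d$. This proves the upper bound.

For the lower bound, fix $\epsilon\in(0,1)$ and let $\delta=(1-\epsilon)d$, $\sigma_1=\sqrt{1+\delta}$. With Gaussian noise, $(M,\sigma)=(\sqrt\delta G',1)$ and $(0,\sigma_1)$ give the same law of $X$. Moreover
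\[
\|G'\|_*\le(1+o_P(1))\,c_{\rm MP}\,m\sqrt n .
\]
Along subsequences with $m/n\to\gamma>0$, this follows from the Mar\v{c}enko--Pastur law and $\|G'\|=O_P(\sqrt n)$. When $m/n\to0$, it follows from $\|G'\|_*\le\sqrt m\|G'\|_F$ and $c_{\rm MP}\to1$. So the first pair lies in $\Theta_1(s)$ with probability $1-o(1)$.

Take any estimator with maximal risk $\mathcal R$, and let $\tilde\sigma$ be its projection onto $[1,\sigma_1]$. Projection does not increase the loss at either value of $\sigma$, and it makes the loss at most $d^2$. Under the common law of $X$,
\[
\sigma_1-1\le\|\tilde\sigma-1\|_{L^2}+\|\tilde\sigma-\sigma_1\|_{L^2}\le(1+\sigma_1)\sqrt{\mathcal R+o(d^2)} .
\]
Let $m\to\infty$ and then $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{usvt}}
Here constants depend on $\kappa,\eta,\epsilon$. We use \cite[Theorem 3.4]{Ch}: if an $m\times n$ matrix has independent centered entries bounded by $1$, with variances at most $\varsigma^2\in[n^{-1+\epsilon},1]$, then its norm exceeds $(2+\eta/2)\varsigma\sqrt n$ with probability at most $Ce^{-c\varsigma^2n}$.

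Let $T=n^{(1-\epsilon)/2}$. Write $A=A'+A''$, where $A'_{ij}$ is the centered version of $A_{ij}\mathbf 1\{|A_{ij}|\le T/2\}$. Then $\ee\|A''\|_F^2\le mnt_n$. Put $y=\|M\|_*/(m\sqrt n)$ and
\[
E=\{\|A'\|\le(2+\eta/2)\sqrt n,\ |\hat\sigma-1|\le\eta/20\}.
\]
The quoted bound for $A'/T$, together with \eqref{simple}, gives $\pp(E^c)\le C(N^{-2}+y^2)$.

On $E$, the threshold $t=(2+\eta)\hat\sigma\sqrt n$ satisfies $t\le4\sqrt n$ and $\|A'\|\le\alpha t$ for some $\alpha=\alpha(\eta)<1$. We follow the rank penalization argument of \cite{BSW}. The matrix $\hat M$ minimizes $\|X-B\|_F^2+t^2\rk B$. So, with $M'=M+A''$, for every $B$,
\begin{align*}
\|\hat M-M'\|_F^2&\le\|B-M'\|_F^2+2\alpha t\sqrt{\rk B+\rk\hat M}\,\|\hat M-B\|_F+t^2(\rk B-\rk\hat M)\\
&\le\|B-M'\|_F^2+\alpha^2\|\hat M-B\|_F^2+2t^2\rk B .
\end{align*}
Use $\|\hat M-B\|_F^2\le\alpha^{-1}\|\hat M-M'\|_F^2+(1-\alpha)^{-1}\|B-M'\|_F^2$, and let $B$ keep the singular values of $M$ above $\sqrt n$. We obtain, on $E$,
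\[
\|\hat M-M\|_F^2\le C\sum_i\min(\lambda_i(M)^2,n)+C\|A''\|_F^2\le C\sqrt n\|M\|_*+C\|A''\|_F^2 .
\]
With $V=\|A\|_F^2/(mn)$, we always have
\[
\frac{\|\hat M-M\|_F^2}{mn}\le2V+18\hat\sigma^2\le C\big(1+(V-1)^2+(\hat\sigma-1)^2\big).
\]
Since $\ee(V-1)^2\le\kappa/N^2$, the event $E^c$ contributes at most $C(N^{-2}+y^2)$ to the MSE. \qed

\subsection{Proofs of the lemmas}
We use the following bound twice. Let $y-\mu$ have independent coordinates satisfying \eqref{noise}, and let $B$ be complex symmetric. Expanding the square gives
\begin{equation}\label{quad}
\ee\,y^TBy=\tr B+\mu^TB\mu,\qquad \ee|y^TBy-\ee y^TBy|^2\le8\kappa\big(\|B\|_F^2+\|B\mu\|^2\big).
\end{equation}

\begin{lemma}\label{stab}
There is an absolute constant $L\ge32a$ with the following property. Let $v>0$, $r=LNv$, $0\le\tau\le2av$, $|z|\le nv+2r$, $\im z\ge r/2$ and $|g|,|g'|\le4m/r$. Then $|\tau g|\le1/16$ and $|w_\tau(z,g)-(z-n\tau)|\le r/32$. For every $\nu\in\cM$,
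\[
\tfrac12|g-g'|\le|\cE_{\tau,\nu}(z,g)-\cE_{\tau,\nu}(z,g')|\le\tfrac32|g-g'| .
\]
\end{lemma}
\begin{proof}
Let $b=1-\tau g$. We have $|\tau g|\le8a\beta/L$ and $\beta|z|\le3r$. Each term on the right of
\[
w_\tau(z,g)-(z-n\tau)=(b^2-1)z+\tau n(1-b)+\tau mb
\]
is therefore at most $Cr/L$ in modulus, with $C$ independent of $L$. For large $L$ this gives the first two claims, and $\im w_\tau\ge r/4$. Next, $|\partial_gw_\tau|=|-2\tau bz+\tau^2(n-m)|\le Cv(nv+r)$ and $|g_\nu'(w_\tau)|\le16m/r^2$. Their product is at most $C/L$. So for large $L$ we have $|\partial_g\cE_{\tau,\nu}-1|\le|b^{-2}-1|+C/L\le1/2$. Integrate along the segment from $g$ to $g'$.
\end{proof}

\begin{lemma}\label{pilot}
The pilot $v$ has the following properties for every $M$.
\begin{enumerate}
\item[(i)] $\|v-1\|_{L^2}\le C_\kappa(\beta+\ell^2/n)$. If $m\ge m_0$, the same bound holds in $L^4$.
\item[(ii)] If $m\ge m_0$ and $\ell^2\le N$, then $\pp(|v-1|>13\beta)\le e^{-m/128}$.
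\item[(iii)] If $m\ge m_0$, then $\pp(v<2^{-8})\le e^{-m/128}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j=\lceil m/2\rceil$ and $k=\lceil m/4\rceil$. Remove the top $k-1$ singular components of $M$ to get $M_1$, with $\|M_1\|=\ell$. Put $Y=M_1+A$ and
\[
W=YY^T-nI_m=M_1M_1^T+(M_1A^T+AM_1^T)+(AA^T-nI_m).
\]
Weyl's inequalities give $\lambda_{j+k-1}(Y)\le\lambda_j(X)\le\lambda_{j-k+1}(Y)$. So at least $k$ eigenvalues of $W$ have modulus at least $n|v-1|$, that is, $n|v-1|\le\lambda_k(W)$. Computing second moments and using $m\le N$,
\begin{equation}\label{W}
\ee\|W\|_F^2\le3m\big(\ell^4+4N\ell^2+(1+\kappa/m)N^2\big).
\end{equation}

(i) The $L^2$ bound follows from $\lambda_k(W)^2\le4\|W\|_F^2/m$. For the $L^4$ bound, let $\Lambda$ be the diagonal part of $AA^T-nI_m$. The entries of $M_1A^T$ have $L^4$ norm at most $C_\kappa\ell$. The off-diagonal entries of $AA^T$ have $L^4$ norm at most $C_\kappa\sqrt n$. By Minkowski's inequality, $\|W-\Lambda\|_F$ has $L^4$ norm at most $C_\kappa\sqrt m(N+\ell^2)$. Independence of the rows gives
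\[
\ee\lambda_2(\Lambda)^4\le\sum_{i\ne i'}\ee\Lambda_{ii}^2\,\ee\Lambda_{i'i'}^2\le\kappa^2N^4 .
\]
Now use $\lambda_k(W)\le\|W-\Lambda\|_F/\sqrt{k-1}+\lambda_2(\Lambda)$.

(ii) By \eqref{W}, the number of eigenvalues of $W$ with modulus above $13N$ has mean at most $21m/169\le m/8$. By interlacing, changing one row of $A$ changes this number by at most $2$. By the bounded differences inequality, it reaches $m/4$ with probability at most $e^{-m/128}$.

(iii) Let $X'$ consist of the first $p=\lceil3m/4\rceil$ rows of $X$. Let $d_i$ be the distance from its $i$th row $y$ to the span of its other rows. Given those rows, $d_i^2=y^TBy$ for a projection $B$ of rank at least $n/4$. By \eqref{quad} and Chebyshev's inequality, $\pp(d_i^2<n/8)\le128\kappa/n$.

Put $t=n/2^8$. The $i$th diagonal entry of $(X'X'^T+t)^{-1}$ is at most $1/(t+d_i^2)$. So the expected number of eigenvalues of $X'X'^T$ below $t$ is at most
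\[
2t\,\ee\tr(X'X'^T+t)^{-1}\le2m(8t/n+128\kappa/n)\le m/8 .
\]
If $v<2^{-8}$, then $\lambda_j(X')^2<t$, and this number is at least $p-j+1>m/4$. Conclude as in (ii).
\end{proof}

\begin{lemma}\label{spread}
Let $\nu\in\cM$ and $\delta>0$. Then
\begin{enumerate}
\item[(i)] $\nu^\delta([\delta n/2^8,\infty))\ge m/2$;
\item[(ii)] $\displaystyle\int\frac{x}{x+t}\,d\nu^\delta(x)\ge m\int\frac{\delta nx}{\delta nx+t}\,d\mu_{\rm MP}^{m/n}(x)$ for all $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply Lemma~\ref{pilot}(iii) to the matrices $Y_k/\sqrt\delta$ in the Dozier--Silverstein law, and use the portmanteau theorem.

For (ii), let $y=\int(x+t)^{-1}d\nu^\delta$ and $b=1+\delta y$. Letting $z\to-t$ in \eqref{DS} gives
\[
y=\int\frac{b\,d\nu(x)}{x+b^2t+\delta(n-m)b},\qquad\text{so}\qquad y\big[(1+\delta y)t+\delta(n-m)\big]\le m .
\]
Equality holds when $\nu$ is concentrated at $0$, in which case $\nu^\delta/m$ is $\mu_{\rm MP}^{m/n}$ dilated by $\delta n$. The left side increases with $y$, so $y$ is largest in that case. Finally, $\int x(x+t)^{-1}d\nu^\delta=m-ty$.
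\end{proof}

\begin{lemma}\label{resolvent}
Let $\mathcal K$ be a compact subset of the open upper half-plane, and let $u(z)=\ee g_{M+G}(z)$. For every $M$,
\[
\ee\sup_{z\in n+N\mathcal K}|g_X-u|^4\le\frac{C_{\mathcal K,\kappa}}{N^4},\qquad
\sup_{z\in n+N\mathcal K}\big|u-(1-u)g_M(w_1(z,u))\big|\le\frac{C_{\mathcal K,\kappa}}N .
\]
\end{lemma}
\begin{proof}
Here constants depend on $\mathcal K$ and $\kappa$. Fix $z\in n+N\mathcal K$. Since $|z|\ge cN$ and $|z-n|\le CN$, we have $|z|\asymp n$. Let $\xi=\sqrt z$ lie in the first quadrant. Then $\omega:=\im\xi\ge\im z/(2|\xi|)\ge c\sqrt m$. Put
\[
H_X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad R=(H_X-\xi)^{-1}.
\]
The diagonal blocks of $R$ satisfy
\begin{equation}\label{blocks}
\tr R_{11}=-\xi g_X(z),\qquad\tr R_{22}=-\xi g_X(z)-(n-m)/\xi .
\end{equation}

\emph{One row.} For $i\le m$, let $R_i$ be the resolvent of $H_X$ with row and column $i$ deleted. Then $\|R_i\|\le1/\omega$ and $\|R_i\|_F^2\le2m/\omega^2+n/|z|\le C$. Let $y$ be the $i$th row of $X$ padded with zeros, and let $\mu=\ee y$. By the Schur complement formula,
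\[
\tr R=\tr R_i-P/Q,\qquad P=1+y^TR_i^2y,\qquad Q=\xi+y^TR_iy .
\]
Since $\im Q=\omega(1+\|R_iy\|^2)$, we have $|P/Q|\le1/\omega$.

Let $\ee_i$ average over row $i$, and put $\bar P=\ee_iP$ and $\bar Q=\ee_iQ$. Then $|\bar Q|\ge\omega(1+\|R_i\mu\|^2)$, and \eqref{quad} gives
\[
\ee_i|Q-\bar Q|^2\le C|\bar Q|^2/\omega^2,\qquad\ee_i|P-\bar P|^2\le C|\bar Q|^2/\omega^4 .
\]
Write
\[
\zeta=\frac PQ-\frac{\bar P}{\bar Q}=\frac{P-\bar P}{\bar Q}-\frac PQ\cdot\frac{Q-\bar Q}{\bar Q}.
\]
Then $\ee_i|\zeta|^2\le C/\omega^4$. Also $\ee_i\zeta=-\ee_i[\zeta(Q-\bar Q)/\bar Q]$, so $|\ee_i\zeta|\le C/\omega^3$.

\emph{Fluctuations and comparison.} Reveal the rows one at a time. The martingale differences of $\tr R$ are bounded by $2/\omega$ and have conditional variances at most $C/\omega^4$. The Burkholder--Rosenthal inequality gives
\[
\ee|\tr R-\ee\tr R|^4\le C(m^2/\omega^8+m/\omega^6)\le C/m^2 .
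\]
The quantity $\tr R_i-\bar P/\bar Q$ depends on the law of row $i$ only through its mean and covariance. Replacing the rows of $A$ by Gaussian rows, one at a time, therefore changes $\ee\tr R$ by at most $Cm/\omega^3\le C/\sqrt m$. By \eqref{blocks}, $\ee|g_X(z)-u(z)|^4\le C/N^4$. The same holds on a compact neighborhood of $\mathcal K$. Since $|g_X-u|^4$ is subharmonic, the mean value inequality gives the first claim.

\emph{The equation.} Now let $A=G$. Put $b=1-u$, $\alpha_1=\xi+\ee\tr R_{22}=\xi b-(n-m)/\xi$ and $\alpha_2=\xi+\ee\tr R_{11}=\xi b$. Let
\[
\Omega=H_M-\operatorname{diag}(\alpha_1I_m,\alpha_2I_n).
\]
Both $\alpha_1$ and $\alpha_2$ have imaginary part at least $\omega$, so $\|\Omega^{-1}\|\le1/\omega$. Let $R_{\rm off}$ be $R$ with its diagonal blocks set to zero. Gaussian integration by parts gives
\[
\ee[H_GR]=-\ee\Big[\big(R_{\rm off}+\operatorname{diag}((\tr R_{22})I_m,(\tr R_{11})I_n)\big)R\Big].
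\]
Insert this into $\ee[(H_M+H_G-\xi)R]=I_{m+n}$ and use \eqref{blocks}. We get
\[
\ee R-\Omega^{-1}=\Omega^{-1}\,\ee\big[(R_{\rm off}-\xi(g_X-u)I_{m+n})R\big].
\]
The right side has norm at most $\omega^{-2}(\omega^{-1}+C|\xi|/N)\le Cm^{-3/2}$. The first diagonal block of $\Omega^{-1}$ is $\alpha_2(MM^T-\alpha_1\alpha_2)^{-1}$, and $\alpha_1\alpha_2=w_1(z,u)$. Taking the trace of the first block gives $|\xi|\,|u-b\,g_M(w_1(z,u))|\le C/\sqrt m$, which is the second claim.
\end{proof}

\begin{lemma}\label{approx}
Let $\nu_1,\nu_2\in\cM$ and $r>0$. Suppose that $r|g_{\nu_1}-g_{\nu_2}|\le\varepsilon$ on the circle $|z-ir|=r/4$. Then, for every integer $J\ge1$ and with $F_T$ as in \eqref{FT},
\begin{enumerate}
\item[(i)] $\int\min(x/r,J^{-2})\,d\nu_1\le C\int\min(x/r,J^{-2})\,d\nu_2+C^J\varepsilon$;
\item[(ii)] $\big|\int F_T(x/r)\,d(\nu_1-\nu_2)\big|\le C_T(m/J+C^J\varepsilon)$.
\end{enumerate}
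\end{lemma}
\begin{proof}
By scaling take $r=1$, and call the circle $\Gamma$. Let
\[
\phi_1(x)=\frac{x+x^2}{2(1+x^2)},\qquad\phi_2(x)=\frac{x^2}{1+x^2}.
\]
Let $f=P\circ\phi_k$, where $P$ is a real polynomial of degree at most $J$ with $|P|\le1$ on $[0,1]$. The only possible poles of $f$, including at infinity, are $\pm i$. By Bernstein's bound on the growth of polynomials off an interval, $|f|\le C^J$ on $\Gamma$ and on its reflection $\bar\Gamma$. For real $x$, the residue theorem gives
\[
f(x)=f(\infty)-\frac1{2\pi i}\oint_{\Gamma\cup\bar\Gamma}\frac{f(z)}{z-x}\,dz .
\]
Since $\nu_1$ and $\nu_2$ have equal mass,
\begin{equation}\label{rational}
\Big|\int f\,d(\nu_1-\nu_2)\Big|\le C^J\varepsilon .
\end{equation}

(i) Define $P$ by $P(\sin^2\theta)=J^{-3}\sum_{l=1}^J\sin^2(l\theta)$ for $0\le\theta\le\pi/2$. Then $P(y)\le\min(y,J^{-2})$ on $[0,1]$. If $J\theta\le\pi/2$, then $\sin(l\theta)\ge2l\theta/\pi$, so $P(\sin^2\theta)\ge c\sin^2\theta$. Otherwise $\sin\theta\ge1/J$, and
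\[
\sum_{l=1}^J\sin^2(l\theta)=\frac{2J+1}4-\frac{\sin((2J+1)\theta)}{4\sin\theta}\ge\frac J4 .
\]
Thus $P(y)\asymp\min(y,J^{-2})$. For $x\ge0$ we have $\frac12\min(x,1)\le\phi_1(x)\le\min(x,1)$, so $P(\phi_1(x))\asymp\min(x,J^{-2})$. Apply \eqref{rational}.

(ii) On $[0,1]$, $\sqrt{\phi_1(x)}$ is a smooth function of $\sqrt x$ with positive derivative. On $[1,\infty)$ we have $\phi_1\ge\phi_1(1)$. Hence $\min(\sqrt x,1)$ is a Lipschitz function of $\arcsin\sqrt{\phi_1(x)}$.

The remainder $F_T(x)-\min(\sqrt x,1)$ equals $-\frac2\pi\sqrt x\arctan\sqrt{x/T}$ on $[0,1]$, where it is smooth in $x$. On $[1,\infty]$ it is smooth in $1/x$. Hence it is a Lipschitz function of $\arctan x=\arcsin\sqrt{\phi_2(x)}$.

Extend a Lipschitz function of $\theta\in[0,\pi/2]$ to be even and $\pi$-periodic. By Jackson's theorem it lies within $O(1/J)$ of a polynomial of degree $J$ in $\sin^2\theta$. Apply this to both parts of $F_T$ and use \eqref{rational}.
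\end{proof}

\begin{lemma}\label{moments}
For each integer $J\ge2$ there is a finite signed measure $\Pi$ on $[0,1]$ such that
\[
\int x\,d\Pi=1,\qquad\int x^k\,d\Pi=0\quad(2\le k\le J),\qquad\int(x+J^{-2})\,d|\Pi|\le16 .
\]
\end{lemma}
\begin{proof}
Let $P$ have degree at most $J$, with $P(0)=0$ and $|P(x)|\le x+J^{-2}$ on $[0,1]$. Define the polynomial $F$ by $F(\sin^2\theta)=\sin^2(J\theta)/(J\sin\theta)^2$. It has degree $J-1$, with $F(0)=1$ and $0\le F(x)\le\min\{1,1/(J^2x)\}$ on $[0,1]$. So $|PF|\le2/J^2$ there, and Markov's inequality for polynomials gives
\[
|P'(0)|=|(PF)'(0)|\le2(2J)^2\cdot2/J^2=16 .
\]
Thus the functional $P/(x+J^{-2})\mapsto P'(0)$ has norm at most $16$ on a subspace of $C[0,1]$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\Pi'$ of total variation at most $16$. Take $d\Pi=(x+J^{-2})^{-1}d\Pi'$.
\end{proof}

\end{document}
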